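# Interior proximal method on a half-ball: convergence for paramonotone operators up to dimension three and a counterexample in dimension four

Claude

*Autonomous unpublished manuscript*

**Abstract**

Solodov and Svaiter proved that the exact Bregman proximal method converges for solvable variational inequalities with maximal monotone, paramonotone operators. For compact feasible sets, their conditions on the kernel confine the interior method to polytopes. Kaplan and Tichatschke treated sets given by linear and strictly convex constraints. They assumed the paramonotone operator to be locally bounded, and stated that this is superfluous for exact iterations. We decide this statement for the half-ball in $\mathbb R^n$. For $n\le3$ it is true for every continuous, strictly convex, zone coercive kernel that is smooth in the interior. For every $n\ge4$ it is false: with one of their kernels and any constant regularization parameter, the iterates can fail to converge for a maximal monotone, strictly monotone operator with a unique solution.

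**Keywords:** variational inequalities, Bregman function, proximal algorithm, paramonotone operator, counterexample.

**2020 Mathematics Subject Classification:** 47J20, 47H05, 65K15, 90C25.

## 1. Introduction

The proximal point method [13] becomes an interior method when its quadratic distance is replaced by the Bregman distance
$$D_f(u,x):=f(u)-f(x)-\langle\nabla f(x),u-x\rangle$$
of a kernel $f$ whose gradient blows up at the boundary of the feasible set. Consider the problem
$$\mathbf{VI}(\mathcal Q,K)\qquad \text{find } x\in K,\ q\in\mathcal Q(x):\quad\langle q,u-x\rangle\ge0\quad\forall\,u\in K,$$
with a closed convex set $K\subset\mathbb R^n$ and a maximal monotone operator $\mathcal Q$. The method reads as follows.

**Exact interior proximal method:** *Given $x^0\in\operatorname{int}K$ and $0<\chi_k\le\bar\chi$, find for $k=1,2,\dots$ points $x^k\in\operatorname{int}K$ and $q^k\in\mathcal Q(x^k)$ with*
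$$q^k+\chi_k\big(\nabla f(x^k)-\nabla f(x^{k-1})\big)=0.\tag{1}$$

The early convergence results [2, 3] require paramonotonicity of $\mathcal Q$ together with a continuity-type property. Solodov and Svaiter [14] removed the second requirement. Their kernels satisfy the convergence sensing condition
$$u^k\in\operatorname{int}K,\quad u^k\to u\quad\Longrightarrow\quad D_f(u,u^k)\to0.\tag{2}$$
Pauwels [10] showed that a Legendre kernel which is continuous on a compact domain satisfies (2) only if the domain is a polytope.

Kaplan and Tichatschke [7] relaxed (2) and constructed kernels for sets described by linear and strictly convex constraints. They proved convergence for subdifferentials, and for paramonotone operators that are locally bounded at the points of $K$ (their assumption A5(b)). In [7, Subsection 3.1] they state that, for the exact method, the analysis of [14] makes A5(b) unnecessary.

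We examine this statement on the simplest set having constraints of both kinds. From now on,
$$K:=\{x\in\mathbb R^n:\ \|x\|\le1,\ x_n\ge0\}.$$
Formulas (19) and (29) of [7], with exponent $1/2$, give the kernel
$$h(x):=-\sqrt{1-\|x\|^2}-\sqrt{x_n}.\tag{3}$$
The answer depends on the dimension. For $n\le3$, local boundedness can be dropped for every kernel admitted in [7] (Theorem 1). For $n\ge4$, method (1) with the kernel (3) and constant $\chi_k$ can diverge on a solvable problem with a strictly monotone operator (Theorem 2). Thus the theorem of Solodov and Svaiter does not extend to the setting of [7]. The numbered theorems of [7] are not affected.

Divergent Bregman iterations were constructed by Bolte and Pauwels [1] and by Li and Wei [9]. There the kernel is designed for the purpose, and the iterates oscillate among solutions. In our example the kernel is a standard one and the solution is unique, so the iterates have cluster points that do not solve the problem. Langenberg [8] showed under weak assumptions on the operator that a limit of the iterates, if it exists, is a solution, and proved convergence on certain special nonlinear sets. The recent convergence theory in [4] concerns optimization problems and separable kernels.

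Section 2 contains the positive results and Section 3 the counterexample. A discretization lemma is proved in the Appendix.

## 2. Convergence without local boundedness

We use the following assumptions, with the labels of [7].

- **A1** $\mathcal Q$ *is maximal monotone;*
- **A2** $\operatorname{dom}\mathcal Q$ *meets* $\operatorname{int}K$;
- **A3** *the solution set* $SOL(\mathcal Q,K)$ *is not empty;*
- **A5(a)** $\mathcal Q$ *is paramonotone on* $K$: *if* $x,x'\in K$, $q\in\mathcal Q(x)$, $q'\in\mathcal Q(x')$ *and* $\langle q-q',x-x'\rangle=0$, *then* $q\in\mathcal Q(x')$ *and* $q'\in\mathcal Q(x)$;
- **B1** $f$ *is continuous and strictly convex on* $\operatorname{dom}f=K$;
- **B2** $f$ *is of class* $C^1$ *on* $\operatorname{int}K$;
- **B5** $\nabla f(\operatorname{int}K)=\mathbb R^n$.

Strictly monotone operators are paramonotone. By [7, Theorem 2], $h$ satisfies B1, B2, B5 and the remaining conditions B3, B4 of that paper. We need four known facts.

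- **F1** Under A1, A2, B1, B2 and B5, each step of (1) has a unique solution ([2, Theorem 1]).
- **F2** Under B1 and B2, if $D_f(u^k,x^k)\to0$ and one of the two sequences converges, then both converge to the same limit ([14, Theorem 2.4]).
- **F3** Under A5(a), if $x^*$ is a solution, $\bar x\in K$, $q\in\mathcal Q(\bar x)$ and $\langle q,x^*-\bar x\rangle\ge0$, then $\bar x$ is a solution ([6]).
- **F4** The sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other ([11]).

In this section all the assumptions above are in force and $\{x^k\}$ is generated by (1). Put $\alpha_k:=1/\chi_k$ and $p^k:=\nabla f(x^k)$. For $u\in K$,
$$D_f(u,x^{k-1})-D_f(u,x^k)=D_f(x^k,x^{k-1})+\alpha_k\langle q^k,x^k-u\rangle.\tag{4}$$
If $u=x^*$ is a solution, both terms on the right are non-negative. Hence $D_f(x^*,x^k)$ is non-increasing, and
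$$D_f(x^k,x^{k-1})\to0,\qquad\langle q^k,x^k-x^*\rangle\to0.\tag{5}$$

The first two lemmas hold in every dimension. The first is in the spirit of [14].

**Lemma 1.** *For every $\eta>0$,*
$$\lim_{m\to\infty}\frac{\sum\{\alpha_k:\ k\le m,\ \operatorname{dist}(x^k,SOL(\mathcal Q,K))\ge\eta\}}{\sum_{k\le m}\alpha_k}=0.$$
*In particular, some cluster point of $\{x^k\}$ is a solution.*

**Proof.** Let $\mathcal N_K$ be the normal cone operator. By F4, $\mathcal T:=\mathcal Q+\mathcal N_K$ is maximal monotone, so its zero set $SOL(\mathcal Q,K)$ is closed. Let $\Pi$ be the orthogonal projection onto the subspace parallel to the affine hull of $\operatorname{dom}\mathcal T$. By maximality, $\Pi q^k\in\mathcal T(x^k)$.

Choose an affine basis $\{u^i\}\subset\operatorname{dom}\mathcal T$ of this hull, with barycentre $u$. Monotonicity gives $\langle q^k,u^i-x^k\rangle\le C$. Hence, for some $\gamma>0$,
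$$\gamma\|\Pi q^k\|\le\max_i\langle q^k,u^i-u\rangle\le C+\langle q^k,x^k-u\rangle.$$
Summing (4), we obtain $\sum_{k\le m}\alpha_k\|\Pi q^k\|\le C'\sum_{k\le m}\alpha_k$. So the indices with $\|\Pi q^k\|>M$ have weighted density at most $C'/M$.

Suppose that $x^k\to\bar x$ along indices with $\|\Pi q^k\|\le M$. A subsequence of $\Pi q^k$ tends to some $q+v$ with $q\in\mathcal Q(\bar x)$ and $v\in\mathcal N_K(\bar x)$. For a solution $x^*$, (5) gives $\langle q+v,\bar x-x^*\rangle=0$, so $\langle q,x^*-\bar x\rangle\ge0$. By F3, $\bar x$ is a solution. Thus only finitely many indices with $\|\Pi q^k\|\le M$ enter the numerator. Since $\sum\alpha_k=\infty$ and $M$ is arbitrary, the claim follows. ■

**Lemma 2.** *Suppose that $\{x^k\}$ does not converge to a solution. If a solution $x^*$ is a cluster point, then $d:=\lim D_f(x^*,x^k)>0$, $\|x^*\|=1$ and $x_n^*=0$.*

**Proof.** F2 gives $d>0$. If $\|x^*\|<1$, then $2x^k-x^*\in K$ for $x^k$ near $x^*$, and
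$$D_f(x^*,x^k)\le D_f(x^*,x^k)+D_f(2x^k-x^*,x^k)=f(x^*)+f(2x^k-x^*)-2f(x^k).$$
This yields $d=0$. Hence no solution of norm less than $1$ is a cluster point.

Suppose $x_n^*>0$, and let $x^k\to\bar x\ne x^*$ along a subsequence. If $\bar x\in\operatorname{int}K$, then (5) and F2 give $x^{k+1}\to\bar x$ and $q^{k+1}\to0$. Then $\bar x$ is a solution, which was just excluded.

So $\bar x\in\operatorname{bd}K$. It follows that $\|p^k\|\to\infty$: a finite cluster point of $p^k$ would be a subgradient of $f$ both at $\bar x$ and, by B5, at an interior point, contrary to strict convexity. The midpoints $u^k:=(x^*+x^k)/2$ tend to an interior point. For a small $\gamma>0$ and large $k$, therefore,
$$0\le D_f\big(u^k+\gamma p^k/\|p^k\|,\,x^k\big)\le D_f(u^k,x^k)+C-\gamma\|p^k\|\le\tfrac12D_f(x^*,x^k)+C-\gamma\|p^k\|,$$
a contradiction. ■

**Theorem 1.** *Let $K$ be the half-ball in $\mathbb R^n$ with $n\le3$, and let* A1–A3, A5(a), B1, B2 *and* B5 *hold. Then every sequence generated by* (1) *converges to a solution of $VI(\mathcal Q,K)$.*

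**Proof.** Suppose not. By Lemmas 1 and 2, $n\in\{2,3\}$, and after a rotation $x^*=(1,0,\dots,0)$ is a solution and a cluster point, with $d_k:=D_f(x^*,x^k)\downarrow d>0$. Put $\lambda(x):=1-x_1$. Then $\liminf\lambda(x^k)=0<\limsup\lambda(x^k)$.

• *Rescaling.* Choose a sequence of pairs of indices $a<b$ such that $a\to\infty$, $\lambda(x^b)$ stays away from $0$, and
$$\Lambda:=\max_{a\le k\le b}\sqrt{2/\lambda(x^k)}\quad\text{satisfies}\quad\big(\|p^a\|+\lambda(x^a)^{-1/2}\big)/\Lambda\to0.$$
All terms $o(1)$ refer to this sequence and are uniform in $k$. For $x\in K\setminus\{x^*\}$ and $y\in\mathbb R^{n-1}$ define
$$R(x):=\frac{\sqrt{2/\lambda(x)}}{\Lambda},\qquad y(x):=\frac{(x_2,\dots,x_n)}{\Lambda\lambda(x)},\qquad G_k(y):=\frac{p_1^k}{\Lambda^2}-\frac{\langle(p^k_2,\dots,p^k_n),y\rangle}{\Lambda}.$$
Write $R_k:=R(x^k)$ and $y^k:=y(x^k)$, and let $y_\perp$ denote the last coordinate of $y$. We have $R(x)^2\ge\|y(x)\|^2+\Lambda^{-2}$, with equality on the unit sphere. Every $y$ with $y_\perp\ge0$ comes from a point of $K$ on this sphere. Moreover,
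$$\tfrac12R(x)^2D_f(x,x^k)=\tfrac12R(x)^2\big(f(x)-f(x^*)+d_k\big)+G_k(y(x)).\tag{6}$$
Since $f$ is continuous and $\Lambda\to\infty$, we have $R(x)^2(f(x)-f(x^*))=o(1)$ uniformly on $\{R(x)\le10\}$.

Let $k\ge a$ and $R_k\le5$. By (6), applied on the sphere, the function $\frac d2\|y\|^2+G_k(y)$ is at least $-o(1)$ on $\{y_\perp\ge0,\ \|y\|\le9\}$. By (6) at $x=x^k$, we have $\frac d2R_k^2+G_k(y^k)=o(1)$. Hence $R_k=\|y^k\|+o(1)$, the minimum of that function is $o(1)$, and it is attained at a point $\tilde y^k=y^k+o(1)$. The optimality conditions give, for all $y$,
$$G_k(y)=d\big(\tfrac12\|\tilde y^k\|^2-\langle\tilde y^k,y\rangle\big)+\mu_ky_\perp+o(1),\qquad\mu_k\ge0,\quad\mu_k\tilde y^k_\perp=0,\tag{7}$$
where the term $o(1)$ does not depend on $y$.

Let $m>b$ be the first index with $R_m\ge4$. Then $x^m\to x^*$. Relations (5)–(7) with $k=m-1$ and $x=x^m$ give $d(1-\|\tilde y^{m-1}\|/R_m)^2\le o(1)$. Thus $R_m\to4$, and (7) holds for $a\le k\le m$. The same relations with $x=x^{k+1}$ give $y^{k+1}-y^k=o(1)$ for $a\le k<m$. Note also that $\tilde y^b\to0$, $\|\tilde y^m\|\to4$, and $G_a\to0$ on bounded sets.

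• *Averaging the monotonicity inequality.* Put $\beta_k:=2\alpha_k/R_k^2$. Multiplying $\langle q^k-q^l,x^k-x^l\rangle\ge0$ by $\alpha_k\alpha_l$ and using (1) and (4), we get
$$\beta_l(G_k-G_{k-1})(y^l)+\beta_k(G_l-G_{l-1})(y^k)\le\alpha_l(d_{k-1}-d_k)+\alpha_k(d_{l-1}-d_l).$$
For a non-empty interval of indices $I=(k_1,k_2]\subset(a,m]$, put
$$\beta_I:=\sum_{k\in I}\beta_k,\qquad c_I:=\beta_I^{-1}\sum_{k\in I}\beta_ky^k,\qquad G_I:=G_{k_2}-G_{k_1}.$$
Since $\alpha_k\le13\beta_k$ and $d_a-d=o(1)$, summation over $I\times J$ yields
$$\frac{G_I(c_J)}{\beta_I}+\frac{G_J(c_I)}{\beta_J}\le o(1)\Big(\frac1{\beta_I}+\frac1{\beta_J}\Big).\tag{8}$$
Let $c:=c_{(a,b]}$ and $c':=c_{(a,m]}$. Then $\|c\|\le1$. Taking $I=J=(a,m]$ gives $G_m(c')\le o(1)$, so $\|c'\|\ge2-o(1)$ by (7).

Now let $J$ be $(a,b]$ or $(a,m]$, and let $I\subset(a,b]$. Since $\|c_I\|\le1$, (7) gives $G_J(c_I)\ge-o(1)$. As $\beta_I\le\beta_J$, (8) implies $G_I(c_J)\le o(1)$. Apply this to $I=(a,k]$ and $I=(k,b]$, and use $G_b(c_J)\ge-o(1)$. The result is
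$$G_k(c)=o(1),\qquad G_k(c')=o(1)\qquad(a\le k\le b).\tag{9}$$

• *The contradiction.* Along a subsequence, $c\to\bar c$, $c'\to\bar c'\ne\bar c$, and the sets $\{y^k:a\le k\le b\}$ converge in the Hausdorff metric to a set $\Gamma$. It is connected and contains $0$ and a point of norm $1$. Put
$$\omega(y):=\tfrac12\|y\|^2-\langle y,\bar c\rangle,\qquad\omega'(y):=\tfrac12\|y\|^2-\langle y,\bar c'\rangle.$$
If $\Gamma$ has a point with $y_\perp>0$, it has infinitely many. By (7) and (9), $\omega$ and $\omega'$ vanish at all of them. But in dimension $n-1\le2$ two distinct spheres share at most two points.

Hence $n=3$, $\Gamma$ is a non-degenerate segment of the line $y_\perp=0$, and $\bar c_\perp=0$. The numbers $c_\perp,c'_\perp$ are positive, and we may assume that $c_\perp/(c_\perp+c'_\perp)\to\theta$. Eliminating $\mu_k$ from (9) gives $(1-\theta)\omega=\theta\omega'$ on $\Gamma$. The quadratic terms show that $\theta=1/2$, whence $\bar c'_\perp=0$. The linear terms then give $\bar c=\bar c'$, a contradiction. ■

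## 3. A counterexample in dimension four

The last step of the preceding proof fails for $n=4$, because two spheres in $\mathbb R^3$ can share a circle. Our iterates run along such circles.

**Theorem 2.** *Let $K$ be the half-ball in $\mathbb R^n$ with $n\ge4$, let $f=h$ be given by* (3), *and let $\chi_k\equiv\chi>0$. There exist a maximal monotone, strictly monotone operator $\mathcal Q$ satisfying* A2 *and a point $x^0\in\operatorname{int}K$ with the following properties. The point $x^*=(1,0,\dots,0)$ is a zero of $\mathcal Q$ and the only solution of $VI(\mathcal Q,K)$, and the sequence generated by* (1) *satisfies*
$$\liminf_{k\to\infty}\|x^k-x^*\|=0,\qquad\limsup_{k\to\infty}\|x^k-x^*\|\ge\tfrac14.$$

It suffices to treat $\chi=1$ and $n=4$. For other $\chi$, multiply $\mathcal Q$ by $\chi$. For $n>4$, insert $n-4$ coordinates before the last one, let the operator act as the identity on them, and start them at zero, where they remain.

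We construct the iterates first and fit the operator afterwards. The iterates perform infinitely many excursions. Each excursion follows a large spiral just above the flat face of $K$, passes far from $x^*$ after one turn, and finally leaves the centre of the spiral towards $x^*$. To be compatible with earlier excursions, it must be pushed away from the face while it is far from $x^*$. It stays near the face nevertheless, because the last component of $\nabla h$ has become very negative during the long time spent near $x^*$.

### 3.1. Chains and the operator

Write $x=(z,r)$ with $z=(z_1,z')\in\mathbb R\times\mathbb C=\mathbb R^3$. Let $x^*=(z^*,0)$, and let $\mathbf e$ be the last unit vector of $\mathbb R^4$. Inner products in $\mathbb C$ are those of $\mathbb R^2$. On $\{\|z\|<1\}$ we use the half-space coordinates $(y,t)\in\mathbb C\times(0,\infty)$ of hyperbolic geometry:
$$y:=\frac{z'}{\lambda},\qquad t:=\frac{\sqrt{1-\|z\|^2}}{\lambda},\qquad\text{where}\quad\lambda:=1-z_1=\frac2{1+|y|^2+t^2}.$$
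We write $z=z(y,t)$. Since $\lambda\le\|z-z^*\|\le\sqrt{2\lambda}$, we have $z\to z^*$ as $|y|\to\infty$.

For $h_0(z):=-\sqrt{1-\|z\|^2}$, the identity $1-\langle z,\bar z\rangle=\frac12\lambda\bar\lambda(|y-\bar y|^2+t^2+\bar t^2)$ gives
$$D_{h_0}(\bar z,z)=\bar\lambda\,\frac{|y-\bar y|^2+(t-\bar t)^2}{2t},\qquad D_{h_0}(z^*,z)=\frac1t.$$
Differentiating along a curve $z(\cdot)$, with $\zeta:=\nabla h_0(z)$, we obtain
$$\langle-\dot\zeta,z-\bar z\rangle=\frac{\bar\lambda}{t}\Big[\langle\dot y,\bar y-y\rangle+\frac{\dot t}{2t}\big(|y-\bar y|^2+\bar t^2-t^2\big)\Big],\qquad\langle-\dot\zeta,z-z^*\rangle=\frac{\dot t}{t^2}.\tag{10}$$

Every $x\in\operatorname{int}K$ has the form $X(\tilde z,r):=(\sqrt{1-r^2}\,\tilde z,\,r)$ with $\|\tilde z\|<1$. We call $\tilde z$ the *foot* of $x$. Then $\nabla h(x)=(\zeta,s)$ with
$$\zeta=\nabla h_0(\tilde z),\qquad s=\frac{r\sqrt{1+\|\zeta\|^2}}{\sqrt{1-r^2}}-\frac1{2\sqrt r}.\tag{11}$$
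In particular, $s$ increases with $r$, and $r\le1/(4s^2)$ if $s<0$. The maps $(\nabla h)^{-1}$ and $Z:=(\nabla h_0)^{-1}$ are smooth and Lipschitz, since $h$ and $h_0$ are strongly convex.

For $C^1$ functions $\mu(r)$ and $\psi(z)$, consider the saddle operator (cf. [12])
$$\mathcal L[\mu,\psi](z,r):=\big(\mu(r)\nabla\psi(z),\,-\mu'(r)\psi(z)\big).$$
Expansion shows that $\langle\mathcal L(x)-\mathcal L(\bar x),x-\bar x\rangle$ equals
$$\mu(r)D_\psi(\bar z,z)+\mu(\bar r)D_\psi(z,\bar z)+\psi(z)D_{-\mu}(\bar r,r)+\psi(\bar z)D_{-\mu}(r,\bar r).\tag{12}$$
With numbers $\eta_j\in(0,2^{-j}]$, to be chosen inductively, put $\mathcal S_0:=0$ and
$$\mathcal S_j:=\mathcal S_{j-1}+\mathcal L[\mu_j,\psi_j],\qquad\mu_j(r):=\frac{\eta_jr}{\eta_j+r},\qquad\psi_j(z):=\big(\|z-z^*\|-1/j\big)_+^2.$$
The operator $\mathcal S_j$ is continuous and monotone on $\{r\ge0\}$, and it vanishes where $\|z-z^*\|\le1/j$. On $K$ its $z$-component is $O(r)$.

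A *chain* is a finite sequence $x^0,\dots,x^m$ in $\operatorname{int}K$. Given $j$, put
$$v^k:=\nabla h(x^{k-1})-\nabla h(x^k),\qquad w^k:=v^k-\mathcal S_j(x^k)\qquad(1\le k\le m).$$
The chain is *admissible* if
$$\langle w^k-w^l,x^k-x^l\rangle>0\quad(k\ne l),\qquad\langle w^k,x^k-x^*\rangle>0.\tag{13}$$
A compact set $E$ lies *ahead* of the chain if there is $\gamma>0$ such that, for all $x\in E$,
$$\langle w^k,x^k-x\rangle>0\quad(k<m),\qquad\langle w^m,x^m-x\rangle\ge\gamma\|x^m-x\|.$$
Both conditions are void for $m=0$.

For $y\ne0$, the *ray* of $z(y,t)$ consists of the points $z\big((1+(1-i)\xi)y,\,t\big)$, $0\le\xi\le\infty$, where $\xi=\infty$ gives $z^*$. The *exit set* of a point $(\hat z,\hat r)\in\operatorname{int}K$ is the union of the cone
$$\{(z,r):\ r\ge0,\ \|z-\hat z\|\le\hat r-r\}$$
and the set of all $(z,0)$ with $z$ on the ray of its foot.

A chain is *$j$-good* if

- it is admissible;
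- its last point has $r\le1/2$ and a foot with $y\ne0$ and $1\le t<2$;
- the exit set of its last point lies ahead of the chain and inside $\{\|z-z^*\|<1/j\}$.

**Lemma 3.** *Every $j$-good chain can be prolonged to a $j$-good chain which has a new point with $\|x-x^*\|\ge1/4$ and whose exit set lies inside $\{\|z-z^*\|<1/(j+1)\}$.*

The lemma is proved in Subsections 3.2 and 3.3.

**Proof of Theorem 2.** Let $\eta_1:=1/2$. A single point $x^0=X(z(y,1),r)$ with large $|y|$ and small $r$ is a $1$-good chain. Given a $j$-good chain, prolong it by Lemma 3. The operator $\mathcal S_{j+1}-\mathcal S_j$ vanishes at the last point, and tends to $0$ at the other points as $\eta_{j+1}\to0$. So the chain is $(j+1)$-good for small $\eta_{j+1}$. Induction produces a sequence $\{x^k\}$ with the asserted lower and upper limits.

On $\{r>0\}$ the operators $\mathcal S_j$ converge locally uniformly to a continuous monotone operator $\mathcal S$. It is strictly monotone on $K\cap\{r>0\}$. Indeed, (12) is positive for $\mathcal L[\mu_j,\psi_j]$ with large $j$. For $z\ne\bar z$ this follows from $\nabla\psi_j(z)\to2(z-z^*)$. For $z=\bar z$ it follows from $z\ne z^*$ and the strict concavity of $\mu_j$.

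Let $\bar{\mathcal S}$ be a maximal monotone extension of $\mathcal S$. By continuity it coincides with $\mathcal S$ on $\{r>0\}$. Since $\mathcal S(z^*,r)=0$, we have $0\in\bar{\mathcal S}(x^*)$. For $z\ne z^*$, the last component of $\mathcal S(z,r)$ tends to $-\infty$ as $r\downarrow0$, because $\mu_j'(0)=1$ for all $j$. Monotonicity then forces $\bar{\mathcal S}(z,0)=\emptyset$. Hence $\bar{\mathcal S}$ is strictly monotone on $K$; for a pair $x,x^*$, compare both points with their midpoint.

By (13), the pairs $(x^k,v^k-\mathcal S(x^k))$, $k\ge1$, and $(x^*,0)$ form a monotone set. Extend it to a maximal monotone operator $\mathcal Q_0$, and put
$$\mathcal Q:=\mathcal Q_0+\bar{\mathcal S}+\mathcal N_K.$$
This operator is strictly monotone, and it is maximal by F4, applied at $x^1$. It satisfies A2 and $0\in\mathcal Q(x^*)$, so $x^*$ is the only solution. Finally, $v^k\in\mathcal Q(x^k)$. By F1, $\{x^k\}$ is the sequence generated by (1). ■

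### 3.2. A spiral in the flat face

Fix a $j$-good chain. Renumber it so that its last point is $x^0=X(z_o,r_0)$, with $z_o=z(y_o,t_o)$. Call its pairs $(x^k,w^k)$ *old*, and write $x^k=(z^k,r_k)$. Let $E$ be the exit set of $x^0$. After a rotation of $\mathbb C$ we have $y_o=Y(1+i)$ with $Y>0$, so that the ray of $z_o$ is given by $y\in y_o+[0,\infty)$.

Since $r_0\le1/2$, the set $E$ contains the arc $\{X(z_o,r):0\le r\le r_0\}$. It also contains $\Sigma\times\{0\}$, where $\Sigma$ is the projection of this arc to $\mathbb R^3$. Let $U$ be an open ball around $x^*$ on which $\|z-z^*\|<1/(j+1)$ and $\langle w^k,x^k-x\rangle>0$ for all old $k$.

Let $C_0$ be the convex hull of $\{z:(z,0)\in E\}$. Choose $\beta>0$ such that $\operatorname{dist}(z,C_0)\le2\beta$ implies $\|z-z^*\|<1/j$ and $\langle w^k,x^k-(z,0)\rangle\ge\beta$ for all old $k$. Put
$$P(z):=(\operatorname{dist}(z,C_0)-\beta)_+^2.$$
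Choose $g\in(0,\beta)$ so small that $\operatorname{Re}z'>2g$ on $\Sigma$ and
$$\langle w^k-g\mathbf e,x^k-x\rangle>0\qquad(k\text{ old},\ x\in E\setminus\{x^0\}).\tag{14}$$
Then choose $M>0$ so large that the last component of $\mathcal S_j$ is at least $-MP(z)$ on $K$, and
$$\langle w^k,x^k-(z,0)\rangle>r_k\,(g-MP(z))\qquad(k\text{ old},\ \|z\|\le1).\tag{15}$$
Fix a concave, non-decreasing $C^1$ function $\varphi$ with $\varphi(T)=T$ for $T\le g/2$ and $\varphi(T)=g$ for $T\ge2g$. Fix also $\delta>0$ with $t_oe^\delta+\delta<2$.

Three large parameters $R,\sigma_1,\Theta$ will be chosen, in this order. Put
$$c:=-iR,\qquad\varepsilon:=\frac Y{2\pi R},\qquad u(y):=(i+\varepsilon)(y-c),\qquad\kappa:=\frac\delta{\sigma_1},$$
$$T(z):=\lambda\operatorname{Im}u(y)=\operatorname{Re}z'+\varepsilon\operatorname{Im}z'+\frac Y{2\pi}(1-z_1),$$
$$\nu:=\varphi\circ T-MP,\qquad\nu_-:=\nu-MP.$$
The function $\nu$ is concave and $C^1$. It satisfies $\nu\le T$ and $\nu(z^*)=0$. Near $\Sigma$ we have $\nu=\nu_-=g$.

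The *spiral* is the curve
$$y(\sigma):=c+(y_o-c)e^{-(i+\varepsilon)\sigma},\qquad t(\sigma):=t_oe^{\kappa\sigma},\qquad0\le\sigma\le\sigma_1.$$
It follows the vector field $\dot y=-u(y)$, $\dot t=\kappa t$. Let $W(z)$ be $-\lambda t$ times the derivative of $\nabla h_0$ along this field. By (10),
$$\langle W(z),z-\bar z\rangle=\lambda\bar\lambda\Big[\langle u(y),y-\bar y\rangle+\frac\kappa2\big(|y-\bar y|^2+\bar t^2-t^2\big)\Big],\qquad\langle W(z),z-z^*\rangle=\kappa\lambda.\tag{16}$$
Adding the first formula to the same formula with $z,\bar z$ interchanged shows that $W$ is monotone on the open unit ball.

Introduce the time $\tau$ by $d\tau=d\sigma/(\lambda t)$, and denote the spiral in this time by $\hat z(\tau)$, $0\le\tau\le\tau_1$. Then $\hat\zeta:=\nabla h_0(\hat z)$ solves $d\hat\zeta/d\tau=-W(Z(\hat\zeta))$.

**Lemma 4.** *If $R$ is large enough, then for every $\sigma_1\ge2\pi$:*

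(i) *the spiral contains a point with $\lambda>1/3$;*

(ii) *there is $c_0>0$ such that $\int_0^\tau\nu_-(\hat z)\,d\tau'\ge2c_0\tau$ for all $\tau\in[0,\tau_1]$.*

**Proof.** Write $y_o-c=R_1e^{i\alpha}$. Then $R_1=R+Y+O(1/R)$ and $0<\pi/2-\alpha=O(1/R)$. At $\sigma=\alpha+3\pi/2$ we have $y=i(R_1e^{-\varepsilon\sigma}-R)=O(1/R)$. Since $t<2$, this proves (i).

There is $R_0$, independent of large $R$, such that $P=0$ and $\nu_-=T$ whenever $|y|\ge R_0$. The inequality $|y(\sigma)|\le R_0$ forces $R_1e^{-\varepsilon\sigma}\ge R-R_0$, so $\sigma=O(1)$. It also forces $\sigma$ to lie within $O(1/R)$ of $2\pi\mathbb Z$. Hence it holds on a set of measure $O(1/R)$, on which $(\nu_--T)/(\lambda t)$ is uniformly bounded.

Put
$$H(\sigma):=Y-\operatorname{Im}y(\sigma)=Y+R-R_1e^{-\varepsilon\sigma}\sin(\alpha-\sigma).$$
Then $H(0)=0$ and $T=\lambda H'$. On $[0,\alpha]$ we have $H'>0$. The points of this arc with $|y|\le R_0$ satisfy $y=y_o+R\sigma+O(1/R)$ and $t=t_o+O(1/R)$, so they are close to the ray of $z_o$. Thus $P=0$ and $\nu_->0$ on $[0,\alpha]$.

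On $[\alpha,\pi]$ we have $H\ge R$. For $\sigma\ge\pi$ we have $H\ge Y+R-R_1e^{-\varepsilon\pi}=Y/2+O(1/R)$. Therefore, for $\sigma\ge\alpha$,
$$\int_0^\sigma\frac{\nu_-}{\lambda t}=\int_0^\sigma\frac{H'}t+O(1/R)=\frac{H(\sigma)}{t(\sigma)}+\kappa\int_0^\sigma\frac Ht+O(1/R)\ge\frac Y4-O(1/R)>0.$$
So the integral in (ii) is positive for every $\tau>0$. Its derivative at $\tau=0$ is $g$, and (ii) follows. ■

Fix such an $R$, so large that also $\varepsilon\le1$ and that the closure of $\{(z,0):|y|\ge R/2\}$ lies in $U$. Let $z_e=z(y_e,t_e)$ be the end point of the spiral. The *escape curve* $\bar z(\vartheta)$ and its *height* $\rho(\vartheta)$ are given by
$$\bar y(\vartheta):=y_e+\vartheta^2c,\qquad\bar t(\vartheta):=t_e+\frac{\delta\vartheta}\Theta,\qquad\rho(\vartheta):=R\vartheta^2\bar\lambda(\vartheta),\qquad0\le\vartheta\le\Theta.$$
Let $\Gamma_0\subset\mathbb R^3\times\mathbb R$ be the compact set consisting of

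- the pairs $(\bar z(\vartheta),\rho(\vartheta))$;
- the segment $\{\bar z(\Theta)\}\times[0,\rho(\Theta)]$;
- the pairs $(\bar z,0)$ with $\bar z$ on the ray of $\bar z(\Theta)$.

**Lemma 5.** *If $\sigma_1$, and then $\Theta$, are large enough, then $|y|\ge R/2$ on the escape curve and on the ray of $\bar z(\Theta)$, we have $\rho'(\Theta)<0$, and the following holds.*

(i) *For $z$ on the spiral and $(\bar z,\bar\rho)\in\Gamma_0$,*
$$\langle W(z),z-\bar z\rangle-\nu(z)\bar\rho>0,\qquad\text{unless }z=\bar z=z_e.$$

(ii) *There is $\gamma>0$ such that, with $\bar\zeta:=\nabla h_0(\bar z(\cdot))$,*
$$\langle-\bar\zeta'(\vartheta),\bar z(\vartheta)-z\rangle\ge2\gamma\ell.$$
*Here either $z=\bar z(\vartheta')$ with $\vartheta'\ge\vartheta$ and $\ell:=\vartheta'-\vartheta$, or $z$ is the point with parameter $\xi$ on the ray of $\bar z(\Theta)$ and $\ell:=\Theta-\vartheta+\min\{\xi,1\}$.*

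**Proof.** The bound on $|y|$ holds once $\omega:=|y_e-c|=R_1e^{-\varepsilon\sigma_1}\le R/2$. Also, $\Theta\rho'(\Theta)/\rho(\Theta)\to-2$ as $\Theta\to\infty$.

(i) We have $\nu\le T$ and $T(z)\rho(\vartheta)=-\lambda\bar\lambda\vartheta^2\langle u(y),c\rangle$. By (16), at the pair $(\bar z(\vartheta),\rho(\vartheta))$ the expression in (i) is at least
$$\lambda\bar\lambda\Big[\langle u(y),y-y_e\rangle+\frac\kappa2(t_e^2-t^2)+\frac\kappa2(\bar t^2-t_e^2)\Big].$$
The third term in the bracket is positive for $\vartheta>0$, and the second is at least $\kappa^2(\sigma_1-\sigma)$. The first is at least $|y-c|(\varepsilon|y-c|-2\omega)$, so it is non-negative if $|y-c|\ge2\omega/\varepsilon$. Otherwise, the bound $|y-y_e|\le2|y-c|(\sigma_1-\sigma)$ shows that it is at least $-16\omega^2\varepsilon^{-2}(\sigma_1-\sigma)$. Since $\omega$ decays exponentially in $\sigma_1$ and $\kappa=\delta/\sigma_1$, we can fix $\sigma_1$ with $16\omega^2\varepsilon^{-2}<\kappa^2$. This settles the first part of $\Gamma_0$.

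As $\Theta\to\infty$, the ray of $\bar z(\Theta)$ shrinks to $z^*$. So the last formula in (16) settles the third part. On the segment the expression is affine and positive at both ends.

(ii) We use (10). For $z=\bar z(\vartheta')$, all terms in the bracket are non-negative, and the difference of the squares of the $t$-coordinates is at least a positive multiple of $\ell$. For large $\Theta$, the direction $(1-i)\bar y(\Theta)$ of the ray makes an acute angle with $c$. Hence, for $z$ on the ray, (10) gives a lower bound equal to a positive multiple of
$$\frac{\Theta-\vartheta+\vartheta\xi+\xi^2}{1+\xi^2},$$
and this is at least a positive multiple of $\ell$. ■

### 3.3. Proof of Lemma 3

All the parameters above are now fixed. Put $a:=\tau_1/L$ with an integer $L\to\infty$. Constants in $O(\cdot)$ do not depend on $a$. Take a closed ball of radius less than $1$, centred at $0$, with the spiral in its interior. Outside this ball, modify $W$ so that it is bounded and Lipschitz. Define
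$$V_a(z,r):=\big(aW(z)-r\nabla\nu(z),\ \nu(z)\big)+a^2(x-x^*).$$
Append points $x^l=(z^l,r_l)$, $1\le l\le L$, such that $w^l=V_a(x^l)$, that is,
$$x^l=(\nabla h)^{-1}\big(\nabla h(x^{l-1})-V_a(x^l)-\mathcal S_j(x^l)\big).\tag{17}$$
Solutions exist by Brouwer's theorem, applied on $K$. Write $\nabla h(x^l)=(\zeta^l,s_l)$.

• *The new points follow the spiral.* For $al\le\tau_0$, with a small fixed $\tau_0>0$, first solve (17) with $\nu$ replaced by $g$ and $\mathcal S_j$ by $0$. Then $\|\zeta^l-\zeta^0\|=O(\tau_0)$ and $s_l\le s_0-gl$. So $x^l$ lies within $O(\tau_0)$ of the arc $\{X(z_o,r):r\le r_0\}$. For small $\tau_0$ this implies
$$\nu(z^l)=g,\qquad\nabla\nu(z^l)=0,\qquad\mathcal S_j(x^l)=0\qquad(al\le\tau_0),\tag{18}$$
and these points solve (17) itself.

We claim that for small $a$ and $1\le l\le L$,
$$s_l\le s_0-c_0l,\qquad r_l=O(l^{-2}),\qquad z^l=\hat z(al)+O(a+r_l^2).\tag{19}$$
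Suppose that the first inequality holds at all indices before $l$. One step changes $s$ by $O(1)$, so (11) gives $r_k=O(k^{-2})$ for $1\le k\le l$. In particular, $r_k=O(a^2)$ if $ak>\tau_0$. Together with (18), this yields
$$\zeta^k=\zeta^{k-1}-aW(Z(\zeta^k))+O(ar_k^2+a^2)\qquad(1\le k\le l).\tag{20}$$
This is the implicit Euler scheme for $\hat\zeta$, with perturbations of total size $O(a)$. The discrete Gronwall inequality gives $\zeta^k=\hat\zeta(ak)+O(a)$, and hence the last relation in (19). By the choice of $M$ and Lemma 4(ii),
$$s_0-s_l\ge\sum_{k=1}^l\nu_-(z^k)\ge2c_0l-O(1).$$
For $al>\tau_0$ and small $a$, this gives the first inequality at $l$. For $al\le\tau_0$ it holds because $c_0\le g$. This proves (19).

By (11), $r_l^{-1/2}$ changes by $O(1)$ in each step. Thus
$$r_l=O(a^2),\qquad r_l-r_{l-1}=O(a^3)\qquad(al>\tau_0).\tag{21}$$
All $z^l$ lie in the ball where $W$ is unmodified. By Lemma 4(i), some new point satisfies $\|x^l-x^*\|\ge1/4$.

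• *The prolonged chain is admissible.* The operator $(-r\nabla\nu,\nu)=\mathcal L[r,-\nu]$ is monotone on $\{r\ge0\}$ by (12), and it vanishes at $x^*$. With (16), this gives $\langle w^l,x^l-x^*\rangle>0$. Since $\mathcal S_j$ is monotone and vanishes at $x^*$, also $\langle v^l,x^l-x^*\rangle>0$. By (4), $D_h(x^*,x^l)$ strictly decreases, so the new points are distinct. The strict monotonicity of $V_a$ now gives (13) for two new indices.

Let $a\to0$, with $l$ depending on $a$. If $l$ stays bounded, every limit of $(x^l,w^l)$ has the form $(X(z_o,r),g\mathbf e)$ with $r<r_0$. If $l\to\infty$, every limit has the form $((z,0),\nu(z)\mathbf e)$. By (14), (15) and compactness, (13) holds for an old and a new index when $a$ is small.

• *The lifted escape curve lies ahead.* Put
$$r(\vartheta):=r_L+a\rho(\vartheta),\qquad x(\vartheta):=X\big(\bar z(\vartheta)+Z(\zeta^L)-z_e,\ r(\vartheta)\big).$$
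Then $x(0)=x^L$, and $x(\cdot)\to(\bar z(\cdot),0)$ in $C^1$ as $a\to0$. Let $E'$ be the exit set of $x(\Theta)$, and let $\Gamma:=x([0,\Theta])\cup E'$. We show that $\Gamma$ lies ahead of the prolonged chain.

For small $a$ we have $\Gamma\subset U$, which settles the old indices. For $\bar x=(\bar z,\bar r)\in\Gamma$ put $\bar\rho:=(\bar r-r_L)/a$. Then
$$\begin{aligned}\frac1a\langle w^l,x^l-\bar x\rangle={}&\langle W(z^l),z^l-\bar z\rangle-\nu(z^l)\bar\rho+\nu(z^l)\frac{r_l-r_L}a\\&-\frac{r_l}a\langle\nabla\nu(z^l),z^l-\bar z\rangle+a\langle x^l-x^*,x^l-\bar x\rangle.\end{aligned}\tag{22}$$
With $z:=\hat z(al)$, the right side is at least
$$\langle W(z),z-\bar z\rangle-\nu(z)\bar\rho-O(a).$$
For $al>\tau_0$ this follows from (19) and (21). For $al\le\tau_0$ it follows from (18) and (19), because the positive term $gr_l/a$ absorbs the error $O(r_l^2)$.

All limits of $(\bar z,\bar\rho)$ as $a\to0$ belong to $\Gamma_0$. By Lemma 5(i), it remains to consider $\bar x=x(\vartheta)$ when $a$, $\vartheta$ and $\Delta:=a(L-l)$ all tend to $0$. In this case (20) and (21) give
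$$\bar z-z^l=\Delta\,\frac{d\hat z}{d\tau}(\tau_1)+\vartheta\,\frac{d\bar z}{d\vartheta}(0)+o(\Delta+\vartheta).$$
Both derivatives have a negative inner product with $W(z_e)$. For the first, this holds because $d\hat z/d\tau=-(\nabla^2h_0)^{-1}W$ and $W(z_e)\ne0$. For the second, it follows from (16), since $\bar y'(0)=0<\bar t'(0)$.

Hence the first term in (22) is at least a positive multiple of $\Delta+\vartheta$. The second is $O(\vartheta^2)$. By (21), the remaining terms are $O(a(\Delta+\vartheta))$. So (22) is positive for $l<L$, and for $l=L$ it is at least a positive multiple of $\|x^L-\bar x\|$. Thus $\Gamma$ lies ahead of the chain.

• *The lifted curve satisfies the hypotheses of Lemma 6 of the Appendix.* Put $p(\vartheta):=\nabla h(x(\vartheta))$. Let $\bar x$ be either a point $x(\vartheta')$ with $\vartheta'\ge\vartheta$ or a point of $E'$. Define $\ell$ as in Lemma 5(ii), with $\xi:=0$ on the cone of $E'$. Put $b:=0$ in the first case and $b:=r(\Theta)-\bar r$ in the second, so that $0\le b=O(a)$. We claim that for small $a$,
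$$\langle-p'(\vartheta),x(\vartheta)-\bar x\rangle\ge\tfrac\gamma2(\ell+b).\tag{23}$$

Split the left side according to the two summands of $h$. If $z$ is the corresponding point in Lemma 5(ii), then
$$x(\vartheta)-\bar x=(\bar z(\vartheta)-z,0)+o(1)\ell+O(b).$$
The part of $-p'$ due to the first summand tends uniformly to $(-\bar\zeta',0)$. So this summand contributes at least $\gamma\ell-O(b)$. The second summand contributes
$$J:=\frac{r'(\vartheta)\,(\bar r-r(\vartheta))}{4\,r(\vartheta)^{3/2}}.$$
Fix $\vartheta_0\in(0,\Theta/3)$ such that $\rho'\ge0$ on $[0,2\vartheta_0]$ and $\rho'<0$ on $[\Theta-\vartheta_0,\Theta]$.

(a) Let $\vartheta\le\vartheta_0$. If $\bar x=x(\vartheta')$ with $\vartheta'\le2\vartheta_0$, then $J\ge0$ and $b=0$. Otherwise $\ell\ge\vartheta_0$, and $J\ge-r'/(4\sqrt r)\ge-O(\sqrt a)$ because $\rho'=O(\sqrt\rho)$.

(b) Let $\vartheta\ge\vartheta_0$. Then $r(\vartheta)$ is of exact order $a$, and
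$$J=O(\sqrt a)\,\ell-\frac{r'(\vartheta)\,b}{4r(\vartheta)^{3/2}}.$$
For $\vartheta\ge\Theta-\vartheta_0$, the last term, with its sign, is at least a positive multiple of $b/\sqrt a$. For $\vartheta<\Theta-\vartheta_0$ it is $O(\sqrt a)$, and either $b=0$ or $\ell\ge\vartheta_0$.

In all cases (23) follows. Since $\|x(\Theta)-\bar x\|=O(\min\{\xi,1\}+b)$ on $E'$, (23) implies the inequalities (24) below. Moreover, $\mathcal S_j$ vanishes on the curve, which lies in $U$.

By Lemma 6, the chain has an admissible prolongation ending at $x(\Theta)$, with $E'$ ahead of it. For small $a$, this last point has $r\le1/2$ and a foot with $y\ne0$ and $t=t_oe^\delta+\delta+O(a)\in[1,2)$. Since $E'\subset U$, Lemma 3 is proved. ■

**Remark 1.** The argument in [7, Subsection 3.1] shows that (2) holds along subsequences tending to a cluster point that differs from some solution. It then invokes the polyhedral theory to conclude that this cluster point is a solution. Without A5(b), however, one knows only that *some* cluster point is a solution. In our example this point is $x^*$, and (2) fails there by Lemma 2. ◇

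**Remark 2.** Theorem 2 cannot be strengthened in three natural directions. Strict monotonicity cannot be replaced by strong monotonicity, by (5). The iterates cannot stay away from $x^*$ on a set of indices of positive upper density, by Lemma 1. The dimension of the half-ball cannot be lowered, by Theorem 1. We do not claim that divergence occurs for every kernel when $n\ge4$. ◇

## 4. Appendix

The first inequality in (24) says that the curve approaches each of its later points in the Bregman sense. It is a Bregman relative of the self-contractedness studied in [5]. The lemma shows that such a curve, traversed with decreasing speed, yields monotone data.

**Lemma 6.** *Let an admissible chain be given. Let $x:[0,\Theta]\to\operatorname{int}K$ be a smooth curve which starts at its last point and on which $\mathcal S_j=0$, and put $p:=\nabla h(x(\cdot))$. Let $E'\ni x^*$ be a compact set such that $x([0,\Theta])\cup E'$ lies ahead of the chain. Suppose that for some $\gamma>0$,*
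$$\begin{aligned}\langle-p'(\vartheta),x(\vartheta)-x(\vartheta')\rangle&\ge\gamma(\vartheta'-\vartheta)&&(\vartheta\le\vartheta'),\\ \langle-p'(\vartheta),x(\vartheta)-\bar x\rangle&\ge\gamma\big(\Theta-\vartheta+\|x(\Theta)-\bar x\|\big)&&(\bar x\in E').\end{aligned}\tag{24}$$
*Then the chain has an admissible prolongation which ends at $x(\Theta)$ and has $E'$ ahead of it.*

**Proof.** Use the parameter $\omega:=e^{A\vartheta}$ with a large $A$, and put $\Phi:=-dp/d\omega$. For $\vartheta<\vartheta'$ and $\Delta x:=x(\vartheta)-x(\vartheta')$,
$$\begin{aligned}Ae^{A\vartheta'}\langle\Phi(\omega)-\Phi(\omega'),\Delta x\rangle&=\big(e^{A(\vartheta'-\vartheta)}-1\big)\langle-p'(\vartheta),\Delta x\rangle+\langle p'(\vartheta')-p'(\vartheta),\Delta x\rangle\\&\ge(A\gamma-C)(\vartheta'-\vartheta)^2,\end{aligned}$$
where $C$ does not depend on $A$. Fix $A>C/\gamma$. Then $\langle\Phi(\omega)-\Phi(\omega'),\Delta x\rangle$ is at least a positive multiple of $(\omega-\omega')^2$.

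Append the points of the curve belonging to a uniform partition of the $\omega$-interval with small mesh $\eta$. At such a point $w=\eta\Phi_\eta(\omega)$, where $\Phi_\eta(\omega)$ is the mean of $\Phi$ over $[\omega-\eta,\omega]$. The difference $\Phi_\eta-\Phi$ is $O(\eta)$ in $C^1$. This gives the first inequality in (13) for two appended points.

By (24), the point $x(0)$ is not among the appended points and does not belong to $E'$. Since the curve lies ahead of the given chain, there is $\gamma'>0$ such that, for every pair $(x^k,w^k)$ of that chain and every appended pair $(x,w)$,
$$\langle w^k-w,x^k-x\rangle\ge(\gamma'-O(\eta))\|x^k-x\|>0.$$
Also $\langle w^k,x^k-\bar x\rangle>0$ for all $\bar x\in E'$. Finally, for an appended pair and $\bar x\in E'$, (24) gives
$$\langle w,x(\vartheta)-\bar x\rangle\ge\eta\,(\gamma-O(\eta))\big(\Theta-\vartheta+\|x(\Theta)-\bar x\|\big).$$
So $E'$ lies ahead of the prolonged chain. Taking $\bar x=x^*$ gives the second inequality in (13). ■
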